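# DEVIATION PROBABILITY BOUNDS FOR TIME-INVARIANT LINEAR MODELS WITH ARBITRARY MEMORY

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62M10; Secondary 60G42, 60E15.

*Key words and phrases.* self-normalized martingale, deviation probability, least squares, explosive autoregression, stochastic delay equation.

ABSTRACT. Let $M$ be the score martingale of a regression whose $p$ regressors are arbitrary strictly causal time-invariant filters of the noise, started from zero, and let $V$ be its predictable quadratic variation. For independent standardized sub-Gaussian noise with bounded Fisher information we prove that, at any deterministic time, $M^*V^{-1}M=O(p\log(2p/\delta))$ with probability $1-\delta$. The constant depends only on the two noise parameters, not on the filters or the sample size, and the order is optimal. The bound extends to linear diffusions with delay. For Gaussian autoregression of order $p$ we also find the exact exponent of the tail: in the worst case over coefficients and sample sizes, a $t$-ratio exceeds $\lambda$ with probability $e^{-\lambda^2/(2p)}$, up to polynomial factors.

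## 1. INTRODUCTION. STATISTICAL EXAMPLES

Consider the regression $Y_t=X_t^*\theta+\varepsilon_t$, $t=1,\dots,T$, with $\theta\in\mathbb R^p$, predictable regressors $X_t$ and independent centered errors of variance one. The star denotes transposition. The least squares estimate satisfies $\widehat\theta-\theta=V^{-1}M$, where

$$M=\sum_{t=1}^TX_t\varepsilon_t,\qquad V=\sum_{t=1}^TX_tX_t^*.$$

Inference on $\theta$ rests on the $t$-ratios and the Wald statistic

$$\tau(v)=\frac{v^*V^{-1}M}{\sqrt{v^*V^{-1}v}},\qquad Q=M^*V^{-1}M=\max_{v\ne0}\tau(v)^2 .$$

We write $\tau_i$ for the $t$-ratio of the $i$th coordinate. With a deterministic design and Gaussian errors it is standard normal. For a random design and Gaussian errors, Liptser and Spokoiny (2000) proved

$$\boldsymbol P\big(|\tau_i|>\lambda,\ \mathfrak A\big)\le P(\lambda)\,e^{-\lambda^2/2}. \tag{1.1}$$

Here $\mathfrak A$ is an event on which $V$ is well conditioned, and the polynomial $P$ depends on the constants that define $\mathfrak A$. Their purpose was inference without ergodicity. Without ergodicity, however, $V$ can be arbitrarily ill conditioned. We ask what remains of (1.1) when $\mathfrak A$ is removed, in the following models. All processes vanish for $t\le0$.

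*Example* 1.1 (Autoregression). Let $Y_t=\theta_1Y_{t-1}+\dots+\theta_pY_{t-p}+\varepsilon_t$, with no restriction on the characteristic roots.

*Example* 1.2 (Arbitrary memory). Let

$$Y_t=\sum_{i=1}^p\theta_i\sum_{s\ge1}c_{i,s}Y_{t-s}+\varepsilon_t,$$

where the known sequences $(c_{i,s})_{1\le s<T}$ are linearly independent. This includes seasonal and subset autoregressions, regression on moving averages of the past, and slowly decaying memory. The dimension of the state can be as large as $T-1$, however small $p$ is.

*Example* 1.3 (Diffusion with delay). For known finite signed measures $\mu_i$ and a Wiener process $w$, let

$$\mathrm dY_t=X_t^*\theta\,\mathrm dt+\mathrm dw_t,\qquad X_{t,i}=\int_{[0,t]}Y_{t-s}\,\mu_i(\mathrm ds).$$

Here $M=\int_0^TX_t\,\mathrm dw_t$ and $V=\int_0^TX_tX_t^*\,\mathrm dt$.

The asymptotic theory of these models proceeds case by case. See White (1958) and Chan and Wei (1988) for autoregression, and Gushchin and Küchler (1999), who found eleven regimes for a delay equation with two parameters. Mikusheva (2007) developed uniform inference when one root may approach unity. For first order Gaussian autoregression, Bercu and Touati (2008) gave an exponential inequality for the unstudentized error that holds for every $\theta$.

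The general non-asymptotic successors of (1.1) retain a term measuring the size or conditioning of $V$. In de la Peña, Lai and Shao (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011) it is $\log\det(I+V_0^{-1}V)$ for a deterministic $V_0$. For fixed $V_0$ this grows linearly in $T$ in explosive models. In Whitehouse, Wu and Ramdas (2023) it is the logarithm of a condition number. The bounds of Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) for linear systems involve Gramians or the spectral structure of the system. Some assumption is needed: Chen, Qian, Rakhlin and Zhivotovskiy (2026) showed that for general martingales of dimension $p\ge2$, $\boldsymbol EQ$ can be of order $T$.

We show that time invariance is enough. Suppose that the regressors are strictly causal convolutions of the noise with arbitrary kernels. Suppose also that the errors are sub-Gaussian with parameter $\sigma$ and have Fisher information at most $\mathcal I$. Theorem 2.1 states that, for deterministic $T$ and an absolute constant $C$,

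$$\boldsymbol P\Big(Q>C\sigma^2p\log\frac{2p\sigma\mathcal I}{\delta}\Big)\le\delta. \tag{1.2}$$

Thus the number of parameters matters, while stability, the length of the memory and the sample size do not. The order $p\log(p/\delta)$ is optimal already for Gaussian errors.

The Gaussian exponent in (1.1), on the other hand, does not survive. For Example 1.1 with Gaussian errors, Theorems 2.2 and 2.3 give, for every coordinate $i$,

$$\lim_{\lambda\to\infty}\lambda^{-2}\log\sup_{\theta\in\mathbb R^p,\;T>p}\boldsymbol P_\theta\big(|\tau_i|>\lambda\big)=-\frac1{2p}. \tag{1.3}$$

So (1.1) without $\mathfrak A$ cannot hold uniformly for any $p\ge2$. We do not know whether $1/(2p)$ remains the exact exponent for arbitrary kernels. There, for Gaussian errors, our results determine it up to an absolute factor.

Both upper bounds use the method of mixtures, as in de la Peña, Lai and Shao (2009), but we also mix over $V_0$. The difficulty is to show that a simulated information matrix has a reasonable chance of being comparable to the observed one. For (1.2) this follows from a determinant inequality obtained by convolving the regressors with the noise a second time.

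The bounds are proved in Section 2 and applied to the examples in Section 3.

## 2. DEVIATION PROBABILITY FOR TIME-INVARIANT MODELS

**2.1. The model.** Let $T$ be deterministic. We assume:

**(A)** *The errors $\varepsilon_1,\dots,\varepsilon_T$ are independent with mean zero and variance one. For some $\sigma,\mathcal I\ge1$ they satisfy $\boldsymbol Ee^{s\varepsilon_t}\le e^{\sigma^2s^2/2}$ for all real $s$, and have absolutely continuous densities $\rho_t$ with $\int(\rho_t')^2/\rho_t\le\mathcal I$.*

Standard normal errors have $\sigma=\mathcal I=1$. The regressors are

$$X_{t,i}=\sum_{s=1}^{t-1}k_{i,s}\,\varepsilon_{t-s},\qquad i=1,\dots,p, \tag{2.1}$$

where the real sequences $(k_{i,s})_{1\le s<T}$ are deterministic and linearly independent.

We identify $\mathbb R^T$ with the real polynomials of degree less than $T$, or with power series modulo $z^T$. Thus $\varepsilon(z)=\sum_{t<T}\varepsilon_{t+1}z^t$. For a series $h$ put $\|h\|_T^2=\sum_{t<T}|h_t|^2$ and $\ell(h)=h_{T-1}$. If $\psi$ is bounded and analytic in the unit disc, Parseval's identity gives

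$$\|\psi h\|_T\le\|\psi\|_\infty\|h\|_T. \tag{2.2}$$

For $u\in\mathbb R^p$ let $k_u(z)=\sum_{i,s}u_ik_{i,s}z^s$, and let $K_u$ be the matrix of multiplication by $k_u$ on $\mathbb R^T$. Let $J$ reverse the order of coordinates. Since $g^*JK_uh=\ell(k_ugh)$, the matrix $JK_u$ is symmetric, that is,

$$K_u^*=JK_uJ. \tag{2.3}$$

We write $A[u]=u^*Au$ and use $\preceq$ for the order of quadratic forms. The Euclidean and operator norms are $\|\cdot\|$, the Hilbert–Schmidt norm is $\|\cdot\|_{HS}$, and $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Define $V(h)$ by $V(h)[u]=\|k_uh\|_T^2$. Then $V=V(\varepsilon)$, and $V(h)$ is nonsingular whenever $h(0)\neq0$. Moreover,

$$Q=\sup_u\big(2u^*M-V[u]\big)=\|\varepsilon\|^2-\inf_u\|(1-k_u)\varepsilon\|_T^2 . \tag{2.4}$$

Successive conditioning gives $\boldsymbol E\exp(u^*M-\sigma^2V[u]/2)\le1$. For a deterministic $V_0\succ0$, integration over $u\sim\mathcal N(0,\sigma^{-2}V_0^{-1})$ yields

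$$\boldsymbol EZ(V_0)\le1,\qquad Z(V_0)=\Big(\frac{\det V_0}{\det(V+V_0)}\Big)^{1/2}\exp\frac{M^*(V+V_0)^{-1}M}{2\sigma^2}. \tag{2.5}$$

For singular $V_0\succeq0$ this is trivial. Finally, every integrable random $p\times p$ matrix $A\succeq0$ satisfies

$$\boldsymbol P\big(A\preceq(p/\delta)\boldsymbol EA\big)\ge1-\delta. \tag{2.6}$$

This is Markov's inequality for $\operatorname{tr}((\boldsymbol EA)^{-1}A)$, taken on the range of $\boldsymbol EA$.

In Subsections 2.2–2.4 we fix $\delta\in(0,1)$ and put

$$\Lambda=2p\sigma\mathcal I/\delta .$$

Since $Q$ does not depend on the basis of $\mathbb R^p$, we assume there that $\boldsymbol EV=I$, that is, $\|K_u\|_{HS}=\|u\|$.

**2.2. Auxiliary results.** The first lemma says that only a few directions of the noise can make $V$ small. Its proof is a matrix version of the reweighting of leverage scores in Cohen et al. (2015).

**Lemma 2.1.** *There is a deterministic subspace $\mathcal S\subset\mathbb R^T$ of dimension $m\le\Lambda^C$ such that the form $N[u]=\|K_u(I-P_{\mathcal S})\|_{HS}^2$ satisfies $\boldsymbol P(N\preceq3V)\ge1-2\delta$.*

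*Proof.* Choose $\eta>0$ with $\boldsymbol P(V\succeq\eta I)\ge1-\delta$. For $T\times T$ matrices $0\prec A\preceq I$ put

$$\Gamma_A[u]=\eta\|u\|^2+\operatorname{tr}(K_u^*AK_u).$$

Given $\alpha>0$, let $A$ minimize $\log\det\Gamma_A-\alpha\log\det A$. A minimizer exists because $\Gamma_A\succeq\eta I$. Take a $\Gamma_A$-orthonormal basis $(u_i)$, and put $L_i=A^{1/2}K_{u_i}$ and $H=\sum L_iL_i^*$. Then $\operatorname{tr}H\le p$.

Along the path $A^{1/2}(I+sD)A^{1/2}$, the minimized function has derivative $\operatorname{tr}((H-\alpha I)D)$ at $s=0$. Every $D\preceq0$ is admissible for small $s>0$, so $H\preceq\alpha I$. The projector $D_0$ onto the range of $I-A$ is also admissible, so $\alpha\operatorname{rank}D_0\le p$. Let $\mathcal S$ be the range of $JD_0$. From $A\succeq I-D_0$ and (2.3) we get $\Gamma_A\succeq\eta I+N$.

The random form $\widehat\Gamma[u]=\eta\|u\|^2+\|A^{1/2}K_u\varepsilon\|^2$ has mean $\Gamma_A$. In the basis $(u_i)$, the variances of its entries sum to at most

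$$C\sigma^4\sum_{i,j}\|L_i^*L_j\|_{HS}^2=C\sigma^4\operatorname{tr}H^2\le C\sigma^4\alpha p .$$

With $\alpha=c\delta/(\sigma^4p)$, Chebyshev's inequality gives $\widehat\Gamma\succeq\Gamma_A/2$ with probability at least $1-\delta$. Since $\widehat\Gamma\preceq\eta I+V$, both events together imply $N\preceq\eta I+2V\preceq3V$. □

We keep $\mathcal S$, $m$ and $N$ fixed through Subsection 2.4. Part (ii) of the next lemma is a quantitative form of a differentiation argument known for locally linearly dependent operators; compare Brešar and Šemrl (1999).

**Lemma 2.2.** (i) *If $F$ is a homogeneous polynomial of degree $n\ge1$ and $\|v\|=1$, then for $\eta>0$*

$$\boldsymbol P\big(|F(\varepsilon)|<\eta^n|F(v)|\big)\le2n\eta\sqrt{\mathcal I}.$$

(ii) *Let $\mathcal E\subset\mathbb R^p$ be a deterministic subspace and $\Pi$ the projector onto $\{K_u\varepsilon:u\in\mathcal E\}$. With probability at least $1-\delta$,*

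$$\|(I-\Pi)K_u\|_{HS}^2\le\Lambda^CV[u]+N[u]\qquad\text{for all }u\in\mathcal E .$$

*Proof.* Let $\rho$ be the joint density of $\varepsilon$ and $\|v\|=1$. The scores $(\rho_t'/\rho_t)(\varepsilon_t)$ are independent and centered, so $\int|\partial_v\rho|\le\sqrt{\mathcal I}$. On almost every line parallel to $v$, the density $\rho$ is bounded by the integral of $|\partial_v\rho|$ along that line. Hence, for every measurable $\Phi\ge0$,

$$\boldsymbol E\Phi(\varepsilon)\le\sqrt{\mathcal I}\ \operatorname*{ess\,sup}_y\int\Phi(y+sv)\,\mathrm ds. \tag{2.7}$$

(i) The polynomial $s\mapsto F(y+sv)$ has leading coefficient $F(v)$. The event in question forces $s$ to lie within $\eta$ of one of its $n$ roots. Apply (2.7).

(ii) Let $\Pi(y)$ project onto $\{K_uy:u\in\mathcal E\}$; it is smooth where $y(0)\ne0$. Along a line $y+sv$ these spaces lie in one space of dimension at most $2p$. In an orthonormal basis of that space, the entries of $\Pi$ are rational functions of $s$ of degree at most $2p$, bounded by one. Each has total variation at most $4p$. So (2.7) gives $\boldsymbol E\|\partial_v\Pi(\varepsilon)\|\le16p^3\sqrt{\mathcal I}$.

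Differentiating $\Pi(y)K_uy=K_uy$ gives

$$(I-\Pi)K_uv=(\partial_v\Pi)K_u\varepsilon.$$

If $(v_j)$ is an orthonormal basis of $\mathcal S$, it follows that $\|(I-\Pi)K_uP_{\mathcal S}\|_{HS}\le V[u]^{1/2}\sum_j\|\partial_{v_j}\Pi\|$. By Markov's inequality the sum is at most $\Lambda^C$ with probability at least $1-\delta$. The complement of $\mathcal S$ contributes at most $N[u]$. □

**Lemma 2.3.** *Let $F$ be a polynomial of degree at most $n$ on $\mathbb R^m$, $n\ge1$, let $y\in\mathbb R^m$, and let $g$ be standard normal. With probability at least $3/4$,*

$$|F(g)|\ge(Cn)^{-n}(2+m+\|y\|^2)^{-n/2}|F(y)|.$$

*Proof.* Put $t=(2+m+\|y\|^2)^{-1}$. For the orthonormal Hermite polynomials $h_\beta$, Mehler's formula gives

$$\sum_\beta t^{|\beta|}h_\beta(y)^2=(1-t^2)^{-m/2}e^{t\|y\|^2/(1+t)}\le e .$$

Hence $F(y)^2\le e\,t^{-n}\boldsymbol EF(g)^2$. Now use the inequality of Carbery and Wright (2001, Theorem 8): $\boldsymbol P\big(|F(g)|<\eta^n(\boldsymbol EF(g)^2)^{1/2}\big)\le Cn\eta$ for all $\eta>0$. □

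**2.3. A determinant bound.** Let $w_1,\dots,w_p$ be a $V$-orthonormal basis and put $G=\sum K_{w_i}^*K_{w_i}$. Then

$$G[h]=\operatorname{tr}\big(V^{-1}V(h)\big),\qquad\text{so}\qquad V(h)\preceq G[h]\,V. \tag{2.8}$$

The eigenvalues of $G$ measure the sensitivity of $V$ to the noise. Bounding them one at a time would cost a further factor $p$ in the exponent, so we bound their product.

**Proposition 2.1.** *There is an absolute constant $C_1$ such that, with probability at least $1-7\delta$,*

$$N\preceq3V\qquad\text{and}\qquad\det(I+\Lambda^{-C_1}G)\le\Lambda^{Cp}.$$

*Proof.* Let $\mathcal E$ be spanned by the eigenvectors of $N$ with eigenvalues at most $1/2$, let $r=\dim\mathcal E$, and let $\Pi$ be as in Lemma 2.2. By Lemmas 2.1 and 2.2 and by (2.6), with probability at least $1-4\delta$,

$$N\preceq3V,\qquad V\preceq\Lambda I,\qquad\|(I-\Pi)K_u\|_{HS}^2\le\Lambda^CV[u]\quad(u\in\mathcal E). \tag{2.9}$$

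If $r=0$, go directly to Step 4 with $H=0$.

*Step 1: deterministic multipliers.* For $u\in\mathcal E$ we have $\|K_uP_{\mathcal S}\|_{HS}^2\ge\|u\|^2/2$, so $\|K_u\|\ge\|u\|/\sqrt{2m}$. Since $JK_u$ is symmetric, some unit vector $\phi\in\mathbb R^T$ satisfies $|\ell(k_u\phi^2)|=\|K_u\|$. We can therefore choose successively unit vectors $e_j\in\mathcal E$ and $\phi_j\in\mathbb R^T$, $j\le r$, with

$$\ell(k_{e_j}\phi_i^2)=0\quad(i<j),\qquad|\ell(k_{e_j}\phi_j^2)|\ge(2m)^{-1/2}.$$

By triangularity and Hadamard's inequality, the map $u\mapsto(\ell(k_u\phi_j^2))_{j\le r}$ from $\mathcal E$ to $\mathbb R^r$ has determinant at least $(2m)^{-r/2}$ in modulus.

By the Fejér–Riesz theorem there is a real polynomial $g$ of degree less than $T$, without zeros in the closed unit disc, such that $|g|^2=1+\sum_j|\phi_j|^2$ on the unit circle. Put $\psi_j=(\phi_j/g)^2$. Then $\|g\|^2=r+1$ and $\|\psi_j\|_\infty\le1$.

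For $y\in\mathbb R^T$ define the $r\times T$ matrix $\Theta(y)$ by

$$(\Theta(y)h)_j=\ell(\psi_j\,y\,h).$$

Let $R$ project onto $J\mathcal S+\{K_ug:u\in\mathcal E\}$. Its rank is at most $m+p$, and $\|(I-R)K_u\|_{HS}^2\le N[u]$ by (2.3).

Let $F(y)$ be the determinant of the map $u\mapsto\Theta(y)RK_uy$ from $\mathcal E$ to $\mathbb R^r$. It is a deterministic homogeneous polynomial of degree $2r$. At $y=g$ the map is $u\mapsto(\ell(k_u\phi_j^2))_j$, so $|F(g)|\ge(2m)^{-r/2}$. By Lemma 2.2(i) with $v=g/\|g\|$, with probability at least $1-\delta$,

$$|F(\varepsilon)|\ge\Lambda^{-Cp}. \tag{2.10}$$

*Step 2: the second convolution.* Put $\Theta=\Theta(\varepsilon)$. Multiplication of series is commutative, so $(\Theta K_uh)_j=\ell((\psi_jk_u\varepsilon)h)$. By (2.2),

$$\|\Theta K_u\|_{HS}^2=\sum_j\|\psi_jk_u\varepsilon\|_T^2\le rV[u]. \tag{2.11}$$

Also by (2.2), each row of $\Theta$ is a centered random vector with covariance at most $I$. Thus $\boldsymbol E\|\Theta A\|_{HS}^2\le r\|A\|_{HS}^2$ for deterministic $A$. By Markov's inequality and (2.6), with probability at least $1-2\delta$,

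$$\|\Theta R\|_{HS}^2\le\Lambda^C,\qquad\|\Theta(I-R)K_u\|_{HS}^2\le\Lambda^CN[u]\quad\text{for all }u. \tag{2.12}$$

From now on assume (2.9), (2.10) and (2.12). The identity

$$\Theta R\Pi K_u=\Theta K_u-\Theta(I-R)K_u-\Theta R(I-\Pi)K_u$$

then gives

$$\|\Theta R\Pi K_u\|_{HS}^2\le\Lambda^CV[u],\qquad u\in\mathcal E. \tag{2.13}$$

*Step 3: the determinant on $\mathcal E$.* Let $u_1,\dots,u_r$ be a $V$-orthonormal basis of $\mathcal E$ and $H=\sum K_{u_i}K_{u_i}^*$. Denote by $H_1$ and $H_2$ the compressions of $H$ to the range of $\Pi$ and to its complement. By (2.9), $\operatorname{tr}H_2\le\Lambda^C$.

Let $A$ be the restriction of $\Theta R$ to the $r$-dimensional range of $\Pi$. By (2.9) and (2.10),

$$|\det A|=|F(\varepsilon)|\,\det(V|_{\mathcal E})^{-1/2}\ge\Lambda^{-Cp}.$$

By (2.12) and (2.13), the $r\times r$ matrix $A(I+H_1)A^*$ has trace at most $\Lambda^C$. Its determinant is therefore at most $\Lambda^{Cp}$, whence $\det(I+H_1)\le\Lambda^{Cp}$. For a large absolute constant $C_0$, Fischer's inequality gives

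$$\det(I+\Lambda^{-C_0}H)\le\det(I+H_1)\exp(\Lambda^{-C_0}\operatorname{tr}H_2)\le\Lambda^{Cp}.$$

*Step 4: the remaining directions.* Write $w_i=w_i'+w_i''$ with $w_i'\in\mathcal E$ and $w_i''\perp\mathcal E$. Then $\|w_i''\|^2\le2N[w_i]\le6$, and so $V[w_i']\le\Lambda^C$ by (2.9). The Cauchy–Schwarz inequality gives $K_{w_i'}K_{w_i'}^*\preceq V[w_i']H$. Hence

$$JGJ=\sum_iK_{w_i}K_{w_i}^*\preceq\Lambda^CH+H',\qquad H'=2\sum_iK_{w_i''}K_{w_i''}^*,\qquad\operatorname{tr}H'\le12p .$$

It remains to use $\det(I+A_1+A_2)\le\det(I+A_1)e^{\operatorname{tr}A_2}$ for $A_1,A_2\succeq0$. □

**2.4. Bound for arbitrary kernels.**

**Theorem 2.1.** *There is an absolute constant $C$ such that, under* (A), *for all $p$, $T$, all regressors of the form* (2.1) *and all $\delta\in(0,1)$,*

$$\boldsymbol P\Big(Q>C\sigma^2p\log\frac{2p\sigma\mathcal I}{\delta}\Big)\le\delta .$$

*Proof.* Put $\xi=P_{\mathcal S}\varepsilon$ and $W(h)=V(h)+N$. Note that $\boldsymbol EV(\varepsilon-\xi)=N$. With probability at least $1-9\delta$, the conclusions of Proposition 2.1 hold together with $\|\xi\|^2\le m/\delta$ and $V(\varepsilon-\xi)\preceq(p/\delta)N$. Fix such an outcome. By the triangle inequality,

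$$V\preceq\Lambda W(\xi),\qquad V(\xi)\preceq\Lambda^CV .$$

Let $\gamma$ be the standard Gaussian measure on $\mathcal S$. Let $\nu$ be the centered Gaussian measure on $\mathcal S$ whose inverse covariance $\Sigma^{-1}$ is the compression of $I+\Lambda^{-C_1}G$. By Proposition 2.1 and (2.8),

$$\frac{\mathrm d\gamma}{\mathrm d\nu}\ge(\det\Sigma)^{1/2}\ge\Lambda^{-Cp},\qquad\Sigma^{-1}[\xi]\le\Lambda^C,\qquad\int G[h]\,\nu(\mathrm dh)\le m\Lambda^{C_1}.$$

The last bound and (2.8) show that $W(h)\preceq\Lambda^{C_2}V$ with $\nu$-probability at least $3/4$, for an absolute constant $C_2$. Next, $\det W(h)$ is a polynomial of degree at most $2p$. Apply Lemma 2.3 to it in the coordinates $\Sigma^{-1/2}h$, with $y=\Sigma^{-1/2}\xi$. With $\nu$-probability at least $3/4$,

$$\det W(h)\ge\Lambda^{-Cp}\det W(\xi)\ge\Lambda^{-Cp}\det V .$$

The set of $h$ with both properties has $\gamma$-measure at least $\Lambda^{-Cp}$. For such $h$, the matrix $V_0=\Lambda^{-C_2}W(h)$ satisfies $V+V_0\preceq2V$. Therefore

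$$\int Z\big(\Lambda^{-C_2}W(h)\big)\,\gamma(\mathrm dh)\ge\Lambda^{-Cp}e^{Q/(4\sigma^2)} .$$

The measure $\gamma$ and the function $W$ are deterministic. By (2.5), the left side is at most $1/\delta$ with probability at least $1-\delta$. So $Q\le C\sigma^2p\log\Lambda$ with probability at least $1-10\delta$. Replace $\delta$ by $\delta/10$. □

If the kernels are linearly dependent, define $Q$ by (2.4). The theorem remains true, as one sees by passing to a basis of their span.

**2.5. Bound for Gaussian autoregression.** For the rest of this section the errors are standard normal, $T>p$, and we are in Example 1.1. Thus

$$k_u=q_u/a,\qquad q_u(z)=\sum_{i=1}^pu_iz^i,\qquad a(z)=1-\sum_{i=1}^p\theta_iz^i .$$

We need two facts about $g=\mu+A\gamma$, where $\gamma$ is a standard normal vector and $A$ has singular values $s_1\ge s_2\ge\cdots$. If $b^2=\sum_{j\ge n}s_j^2$, then

$$\boldsymbol P\big(\|g\|^2>4x\,\boldsymbol E\|g\|^2\big)\le2e^{-x},\qquad\boldsymbol P(\|g\|\le\eta)\le(2\eta/b)^n. \tag{2.14}$$

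The first follows from $\boldsymbol E\exp(\|g\|^2/(4\boldsymbol E\|g\|^2))\le e^{1/2}$. For the second, take $t=n/\eta^2$ in

$$\boldsymbol Ee^{-t\|g\|^2/2}\le\prod_j(1+ts_j^2)^{-1/2}\le(1+tb^2/n)^{-n/2}.$$

The last inequality comes from the first $n$ factors if $s_n^2\ge b^2/n$. Otherwise it comes from the factors with $j\ge n$, by concavity of the logarithm.

**Lemma 2.4.** *Let $k=q/q_0$, where the polynomials $q,q_0$ have degree at most $d$, $d\geq 1$, and $q_0$ has no zeros in the closed unit disc. Let $K$ be multiplication by $k$ modulo $z^T$. If $n\ge1$ and $l=n+2d\le T$, then*

$$\sum_{j\ge n}s_j(K)^2\ge(9l)^{-4d-1}\|K\|_{HS}^2 .$$

*Proof.* On the space $\{q_0h:\deg h<T-d\}$, of codimension $d$, the matrix $K$ agrees with the circulant with eigenvalues $k(\omega)$, $\omega^T=1$. Hence the left side is at least $\sum_{\omega\notin U}|k(\omega)|^2$ for some set $U$ of $n+d-1$ roots of unity. Add to $U$ the roots of unity at distance less than $1/T$ from a zero of $q$. There are at most $d$ of them, so $|U|<l$.

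Put $r=1-1/T$. To each $\zeta$ on the unit circle assign the next root of unity $\omega\notin U$. Then $|r\zeta-\omega|\le8l/T$. The poles of $k$ are at distance at least $1/T$ from $r\zeta$, and its zeros are at distance at least $1/T$ from $\omega$. Comparing linear factors gives $|k(r\zeta)|\le(9l)^{2d}|k(\omega)|$. Each $\omega$ serves an arc of normalized length at most $l/T$. Therefore

$$\|K\|_{HS}^2\le T\|k\|_T^2\le e^2T\int|k(r\zeta)|^2\frac{|\mathrm d\zeta|}{2\pi}\le e^2l\,(9l)^{4d}\sum_{\omega\notin U}|k(\omega)|^2 .\qquad\square$$

**Theorem 2.2.** *For Gaussian autoregression, for all $\theta\in\mathbb R^p$, $T>p$ and $x\ge1$,*

$$\boldsymbol P_\theta(Q>x)\le(2x)^{Cp}\,e^{-x/(2p)}.$$

*Proof.* *Step 1: reductions.* For $p=1$, Theorem 2.1 of Liptser and Spokoiny (2000) states that, for $b>0$ and $S\ge1$,

$$\boldsymbol P\big(Q>x,\ b\le\sqrt V\le bS\big)\le4\sqrt{ex}\,(1+\log S)e^{-x/2}.$$

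By (2.14), $e^{-x}\le V/\boldsymbol EV\le4x$ outside an event of probability $4e^{-x/2}$. This proves the case $p=1$.

Let $p\ge2$. The claim is trivial for $x<60p$. If $x\ge6T$, then $Q\le\|\varepsilon\|^2$ gives $\boldsymbol P(Q>x)\le2^Te^{-3x/8}\le e^{-x/4}$. So assume $60p\le x<6T$. Since $Q$ is almost surely continuous in $\theta$, Fatou's lemma lets us assume that $a$ has no zeros on the unit circle.

List the zeros of $a$ in the unit disc and complete the list by zeros at the origin to $\beta_1,\dots,\beta_p$. Put

$$B=\prod_{j=1}^pB_j,\qquad B_j(z)=\frac{z-\beta_j}{1-\bar\beta_jz}.$$

Then $B$ has real coefficients, and Lemma 2.4 applies to $Bk_u$ with $d=2p$. In the Hardy space $H^2$ of square summable real series, let $\mathcal K$ be the $p$-dimensional orthogonal complement of $BH^2$. Multiplication by $B$ is an isometry. We may therefore realize the noise as

$$\varepsilon=\xi+Bf\pmod{z^T},$$

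where $\xi$ is standard normal in $\mathcal K$ and $f$ is an independent series with independent standard normal coefficients. In this proof we put $N=\boldsymbol EV(Bf)$, $W(h)=V(h)+N$ and $L=4px$. The form $W(\xi)=\boldsymbol E(V\mid\xi)$ is almost surely positive definite.

*Step 2: $V$ is comparable to $W(\xi)$.* Apply (2.14) to $\|\xi\|^2$ and to $\operatorname{tr}(N^{-1}V(Bf))$, taken on the range of $N$. The event

$$\mathfrak B=\{\|\xi\|^2\le L,\ V(Bf)\preceq LN\}$$

has probability at least $1-4e^{-x}$, and $V\preceq2LW(\xi)$ on it.

Fix $\xi$ and $0<\eta\le1/4$. Take an $\eta/\sqrt{2L}$-net of the unit sphere of the norm $W(\xi)[u]^{1/2}$, with at most $(3\sqrt{2L}/\eta)^p$ points. If $\mathfrak B$ holds and $V\succeq\eta^2W(\xi)$ fails, then some net point has $V[u]\le4\eta^2$. For this point $1\le8\eta^2+(2L+1)N[u]$, so $N[u]\ge1/(6L)$.

Let $n=\lfloor x/12\rfloor$. Then $n\ge x/15\ge2p$ and $n+4p\le T$. Lemma 2.4 and (2.14) show that a fixed $u$ with $N[u]\ge1/(6L)$ satisfies

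$$\boldsymbol P(V[u]\le4\eta^2\mid\xi)\le\big((2x)^{Cp}\eta\big)^n .$$

The sum over the net is at most $((2x)^{Cp}\eta)^{n/2}$. This is at most $e^{-x}$ if $\eta=(2x)^{-C_3p}$ with $C_3$ large. Thus, outside an event of probability $5e^{-x}$,

$$\|\xi\|^2\le L,\qquad\eta^2W(\xi)\preceq V\preceq2LW(\xi). \tag{2.15}$$

*Step 3: a set on which $W$ varies little.* For $\|\xi\|^2\le L$ put

$$\mathcal C=\Big\{\xi+P_{\mathcal K}(\phi\xi):\ \phi\in\mathcal K,\ \|\phi\|_\infty\le\frac1{4\sqrt L}\Big\},\qquad D(h)=\prod_{j=1}^p|h(\beta_j)|\sqrt{1-|\beta_j|^2}.$$

We have $P_{\mathcal K}(\phi\xi)=\phi\xi-Bg$ with $\|g\|\le\|\phi\|_\infty\|\xi\|$. By (2.2),

$$\|k_uP_{\mathcal K}(\phi\xi)\|_T\le\|\phi\|_\infty\big(V(\xi)[u]^{1/2}+\|\xi\|N[u]^{1/2}\big)\le\tfrac12W(\xi)[u]^{1/2}.$$

Also, $P_{\mathcal K}(\phi\xi)$ and $\phi\xi$ agree at every $\beta_j$. Hence all $h\in\mathcal C$ satisfy

$$\tfrac14W(\xi)\preceq W(h)\preceq3W(\xi),\qquad\|h\|\le2\sqrt L,\qquad D(h)\le2^pD(\xi). \tag{2.16}$$

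To estimate the volume of $\mathcal C$, use the Takenaka–Malmquist orthonormal basis of $\mathcal K+i\mathcal K$,

$$e_j=\frac{\sqrt{1-|\beta_j|^2}}{1-\bar\beta_jz}\,B_1\cdots B_{j-1},\qquad\|e_j\|_\infty\le\frac2{\sqrt{1-|\beta_j|^2}}.$$

In this basis the map $\phi\mapsto P_{\mathcal K}(\phi\xi)$ is triangular with diagonal entries $\xi(\beta_j)$. Let $\mathcal U=\{\phi\in\mathcal K:\|\phi\|_\infty\le1\}$. The polydisc

$$\Big\{\sum c_je_j:\ |c_j|\le\sqrt{1-|\beta_j|^2}\big/(2p)\Big\}$$

lies in $\mathcal U+i\mathcal U$, because conjugating Taylor coefficients preserves the supremum norm. So $\operatorname{vol}\mathcal U\ge(2p)^{-p}\prod_j\sqrt{1-|\beta_j|^2}$, and

$$\operatorname{vol}\mathcal C\ge(8p\sqrt L)^{-p}D(\xi). \tag{2.17}$$

*Step 4: the mixture.* Put $s=(1-1/x)/p$. Each $\xi(\beta_j)\sqrt{1-|\beta_j|^2}$ is centered Gaussian with second absolute moment one, so its real or imaginary part has variance at least $1/2$. Hölder's inequality gives $\boldsymbol ED(\xi)^{-s}\le3x$. Define

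$$\mathcal Z=\int_{h\in\mathcal K,\ \|h\|\le2\sqrt L}Z\Big(\frac{\eta^2}{3x}W(h)\Big)D(h)^{-s}\,\mathrm dh .$$

By (2.5) and the homogeneity of $D$,

$$\boldsymbol E\mathcal Z\le(2\sqrt L)^p(2\pi)^{p/2}e^{1/2}\,\boldsymbol ED(\xi)^{-s}\le(2x)^{Cp}.$$

Suppose that (2.15) holds and $Q>x$. For $h\in\mathcal C$, the argument $V_0$ of $Z$ satisfies $(2x)^{-Cp}V\preceq V_0\preceq V/x$. In particular $M^*(V+V_0)^{-1}M\ge x-1$. By (2.16) and (2.17),

$$\mathcal Z\ge(2x)^{-Cp^2}e^{x/2}D(\xi)^{1-s}.$$

Separate the cases $D(\xi)<d$ and $D(\xi)\ge d$ and apply Markov's inequality to each. For every $d>0$ and an absolute $C_4$,

$$\boldsymbol P(Q>x)\le5e^{-x}+3x\,d^s+(2x)^{C_4p^2}e^{-x/2}d^{s-1}.$$

Take $d=(2x)^{C_4p^2}e^{-x/2}$. The last term equals $d^s$, and $d^s\le(2x)^{C_4p}e^{-(x-1)/(2p)}$. □

**2.6. Lower bounds.** Large values of $Q$ come from zeros of the polynomial $\varepsilon(z)$. If $\varepsilon(\zeta)=0$ and $0<|\zeta|<1$, put

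$$\psi_\zeta(z)=\frac{1-\bar\zeta z}{1-z/\zeta}=1+\frac{(1-|\zeta|^2)z}{\zeta-z}.$$

This function has modulus $|\zeta|$ on the unit circle, and $\psi_\zeta\varepsilon$ is again a polynomial of degree less than $T$. So

$$\|\psi_\zeta\varepsilon\|_T=|\zeta|\,\|\varepsilon\|. \tag{2.18}$$

By (2.4), $Q$ is large whenever some $1-k_u$ approximates such a filter, or a product of them.

**Theorem 2.3.** *Consider Gaussian autoregression.*

(i) *For every $x\ge p$ there are $T>p$ and $\alpha\in(0,1)$ such that, for $a(z)=(1-z/\alpha)^p$,*

$$\boldsymbol P(Q>x)\ge(2x)^{-C}e^{-x/(2p)}.$$

*If $x\ge x_0(p)$, the same lower bound holds for $\boldsymbol P(\tau_i^2>x)$, $i=1,\dots,p$.*

(ii) *For $a(z)=(1-z)^p$ and $T=p^2$, we have $\boldsymbol P(Q\ge cp\log p)\to1$ as $p\to\infty$.*

*Proof.* (i) Put

$$h=\frac x2+p+10,\quad T=\lceil h^2\rceil,\quad\alpha=e^{-h/T},\quad\Delta=(e^{-h}T^{-2})^{1/p},\quad\alpha'=\alpha\Big(1+\frac\Delta T\Big).$$

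Let $\vartheta$ be the angle between the vectors $(\alpha^t)_{t<T}$ and $(\alpha'^t)_{t<T}$. Their first two coordinates show that $\sin\vartheta\ge(\alpha'-\alpha)/T$. So the event $\mathfrak C=\{\varepsilon(\alpha)\varepsilon(\alpha')<0\}$ has probability

$$\vartheta/\pi\ge\Delta/(4T^2)\ge(2x)^{-C}e^{-x/(2p)}.$$

On $\mathfrak C$ take a zero $\zeta\in(\alpha,\alpha')$ of $\varepsilon$, and put

$$w(z)=\Big(\frac{(1/\zeta-1/\alpha)z}{1-z/\alpha}\Big)^p .$$

Since $w(\zeta)=1$, the function $a\psi_\zeta(1-w)$ is a polynomial of degree at most $p$ with constant term one. Hence $\psi_\zeta(1-w)=1-k_u$ for some $u$.

The norm $|g|_\alpha=\sum_{t<T}|g_t|\alpha^t$ is submultiplicative, with $|w|_\alpha\le\Delta^p$ and $|\psi_\zeta|_\alpha\le T$. Thus $\|\psi_\zeta w\varepsilon\|_T\le e^hT\Delta^p\|\varepsilon\|=\|\varepsilon\|/T$. Also $\zeta+1/T\le e^{-(h-3)/T}$. By (2.4) and (2.18),

$$Q\ge\|\varepsilon\|^2\big(1-e^{-2(h-3)/T}\big)\ge(x+2p+12)\,\|\varepsilon\|^2/T. \tag{2.19}$$

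The event $\mathfrak C$ is independent of $\|\varepsilon\|$, and $\boldsymbol P(\|\varepsilon\|^2\ge T)\ge c$. This proves the claim for $Q$, and for $\tau_1$ when $p=1$.

Now fix $p\ge2$ and let $x\to\infty$. Constants in $O(\cdot)$ may depend on $p$. Both $\Delta$ and $e^{-h}$ decay faster than any power of $T$. We have $\tau_i^2=Q-Q_0$, where $Q_0$ is the squared norm of the projection of $\varepsilon$ onto $\{K_u\varepsilon:u_i=0\}$. We show that this space is close to the deterministic $p$-dimensional space $\mathcal D=\{r/a\bmod z^T:\deg r<p\}$.

Let $\mathcal P$ be the plane spanned by the two vectors above. Split $\varepsilon$ into its components in $\mathcal P$, in $(\mathcal P+\mathcal D)\ominus\mathcal P$, and in the rest. The event $\mathfrak C$ depends only on the direction of the first component. So, with conditional probability at least $c$ given $\mathfrak C$, the three squared norms lie in $[1,4]$, $[0,2p]$ and $[T,2T]$. Assume this.

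Then $|\varepsilon(\alpha)-\varepsilon(\alpha')|\ge\sin\vartheta\ge(\alpha'-\alpha)/T$. Derivatives of $\varepsilon$ of order at most $p$ are $T^{O(1)}$ on $[0,1]$. Hence

$$\varepsilon(z)=\varepsilon(\alpha)+(z-\alpha)\widetilde\varepsilon(z),\qquad|\varepsilon(\alpha)|\le T^{O(1)}\Delta,\qquad|\widetilde\varepsilon(\alpha)|\ge1/(2T).$$

Let $\|u\|=1$ and $u_i=0$. The first $p-1$ Taylor coefficients of $q_u$ at $\alpha$ form a vector bounded away from zero. Indeed, $\alpha\to1$, and at the point $1$ they vanish only for multiples of $z(1-z)^{p-1}$, whose coefficients of $z,\dots,z^p$ are all nonzero. Division by $\widetilde\varepsilon$ modulo $(z-\alpha)^{p-1}$ has norm $T^{O(1)}$. So in the Euclidean division $q_u\varepsilon=ag+r$ we have $\|r\|\ge T^{-O(1)}$. Since $\alpha<1$, we also have $\|g\|\le T^{O(1)}$.

The $t$th coefficient of $r/a$ is $\alpha^{-t}$ times a polynomial in $t$ of degree less than $p$. Interpolating that polynomial from $t=T-p,\dots,T-1$ gives $\|r/a\|_T\ge e^hT^{-O(1)}$. As $K_u\varepsilon=g+r/a$ modulo $z^T$, the unit vector $K_u\varepsilon/\|K_u\varepsilon\|$ lies within $e^{-h}T^{O(1)}$ of $\mathcal D$. Therefore $Q_0\le2p+5$, and (2.19) gives $\tau_i^2>x$.

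(ii) Put $L=p/100$ and $F(w)=\varepsilon(e^{-w/T})$, where $w=h+iy$. The variance $s(h)^2=\sum_{t<T}e^{-2ht/T}$ of $F(w)$ satisfies

$$(\log s)''=\frac12\Big(\frac1{T^2\sinh^2(h/T)}-\frac1{\sinh^2h}\Big).$$

This is nonnegative, and at least $0.3/h^2$ on $[2,L]$. Moreover $\boldsymbol E\big|\log|F/s|\big|\le C$.

Choose a smooth $\varphi_1$ supported in $[1,L]$ with $0\le\varphi_1(h)\le h$, $\varphi_1(h)=h$ on $[2,L/2]$ and $\int|\varphi_1''|\le C$. Choose a fixed smooth $\varphi_2$ supported in $[-1,1]$ with $0\le\varphi_2\le1$ and integral one. The function $\varphi=\varphi_1(h)\varphi_2(y/L)$ has $\int|\nabla^2\varphi|\le CL$. By Green's formula,

$$\sum_{F(w)=0}\varphi(w)=\frac1{2\pi}\int\nabla^2\varphi\,\log|F|=\frac L{2\pi}\int\varphi_1(\log s)''\,\mathrm dh+\Xi,\qquad\boldsymbol E|\Xi|\le CL .$$

So, with probability tending to one, the real parts of the zeros in $[1,L]\times[-L,L]$ sum to at least $(L\log L)/25$. Select a conjugation-invariant subfamily whose real parts have sum $H\in[(L\log L)/25,\ L\log L]$. Let $\psi$ be the product of the corresponding $\psi_\zeta$, $\zeta=e^{-w/T}$. It has real coefficients, and $\|\psi\varepsilon\|_T=e^{-H/T}\|\varepsilon\|$.

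In the variable $\eta=z/(1-z)$,

$$\psi_\zeta=1+\frac{(1-|\zeta|^2)\eta}{\zeta-(1-\zeta)\eta}.$$

Since $|1-\zeta|\le2L/T$, the function $\psi$ is analytic for $|\eta|\le T/(4L)$ and bounded there by $e^{2H/L}\le L^2$. Its Taylor polynomial of degree $p$ in $\eta$ has the form $1-k_u$. The first $T$ coefficients of $\eta^j$ are nonnegative and sum to $\binom{T-1}j\le(eT/j)^j$. By Cauchy's estimates, multiplication by the remainder has norm at most

$$L^2\sum_{j>p}(4eL/j)^j\le1/T$$

for large $p$. Hence $Q\ge\|\varepsilon\|^2\big(1-(e^{-H/T}+1/T)^2\big)$, which exceeds $H$ with probability tending to one. □

*Remark* 2.1. For all $p$ and $\delta\le1/2$, the worst-case $(1-\delta)$-quantile of $Q$ is at least $cp\log(p/\delta)$, so Theorem 2.1 has the optimal order. If $\delta\le(2p)^{-C}$ with $C$ large, use (i) with $x=p\log(1/\delta)$. Otherwise use (ii) for large $p$. For bounded $p$ take $T=p+1$, where $Q$ is $\chi^2_p$.

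*Remark* 2.2. Linearity in the noise without time invariance is not sufficient. Put $k=z/(1-2z)$ and take the two predictable regressors $k\varepsilon$ and $\varepsilon_1k$. With $b=\varepsilon(1/2)$, the vector

$$\psi_{1/2}(\varepsilon-b)+b=\varepsilon+\tfrac32k\varepsilon-\tfrac32bk$$

is a possible residual. By (2.18), $Q\ge(3/4-o_P(1))T$. A similar cancellation of explosive components causes the inconsistency studied by Phillips and Magdalinos (2013).

## 3. STATISTICAL APPLICATIONS

In each example of Section 1 we have $Q=(\widehat\theta-\theta)^*V(\widehat\theta-\theta)$. A bound on $Q$ therefore gives a confidence ellipsoid, simultaneous intervals for all linear functions of $\theta$, and a bound on the cumulative in-sample prediction error.

**Theorem 3.1.** *Consider Example* 1.1 *with $T>p$ or Example* 1.2, *under* (A), *or Example* 1.3 *with $\sigma=\mathcal I=1$. Let the initial values be zero and $T$ be deterministic. Then for every $\theta\in\mathbb R^p$ and $\delta\in(0,1)$,*

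$$\boldsymbol P_\theta\Big(\det V>0,\ \ (\widehat\theta-\theta)^*V(\widehat\theta-\theta)>C\sigma^2p\log\frac{2p\sigma\mathcal I}\delta\Big)\le\delta .$$

*Proof.* In Example 1.2 put $c_i(z)=\sum_sc_{i,s}z^s$. The regressors have the form (2.1) with kernels $c_i/(1-\sum_j\theta_jc_j)$, so Theorem 2.1 applies. Example 1.1 is the case $c_i=z^i$.

In Example 1.3, let $r$ solve $r'=\sum_i\theta_i\,\mu_i*r$ with $r(0)=1$. Then $Y_t=\int_0^tr(t-s)\,\mathrm dw_s$, and $X_{t,i}=\int_0^tk_i(t-s)\,\mathrm dw_s$ with the bounded kernels $k_i=\mu_i*r$.

Split $[0,T]$ into $n$ equal intervals. Approximate $k_i(t-s)\mathbf 1(s<t)$ in $L^2([0,T]^2)$ by functions that depend only on the difference of the interval indices of $t$ and $s$, and vanish unless that difference is positive. This is possible for continuous kernels, and hence for all $L^2$ kernels. The resulting pairs $(M_n,V_n)$ come from models (2.1), with the standardized Wiener increments as errors. By the Itô isometry they converge to $(M,V)$ in probability. The function $\sup_u(2u^*M-V[u])$ is lower semicontinuous in $(M,V)$, so the bound passes to the limit. □

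The bound does not involve the length of the memory, so it also applies to the selection of a few lags among many.

**Corollary 3.1.** *Under* (A), *consider an autoregression of order $d$ with zero initial values, arbitrary roots and at most $s\ge1$ nonzero coefficients. Let $\widetilde\theta$ minimize the residual sum of squares among vectors with at most $s$ nonzero entries. With probability at least $1-\delta$,*

$$\sum_{t=1}^T\big(X_t^*(\widetilde\theta-\theta)\big)^2\le C\sigma^2s\Big(s\log(2d)+\log\frac{\sigma\mathcal I}\delta\Big).$$

*Proof.* The vector $u=\widetilde\theta-\theta$ is supported in one of at most $(d+1)^s$ deterministic sets $S$, each of size at most $2s$. Let $Q_S$ be the statistic (2.4) for the regressors in $S$. Since $V[u]\le2u^*M\le2(Q_SV[u])^{1/2}$, we have $V[u]\le4Q_S$. Apply Theorem 2.1 to each $S$ at level $\delta(d+1)^{-s}$. □

Our last result gives the size of a critical value for a single coefficient that is valid without any knowledge of the roots.

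**Theorem 3.2.** *In Example* 1.1 *with standard normal errors, fix $p$ and a coordinate $i$. Then* (1.3) *holds. Let $\lambda_\delta$ be the smallest number such that*

$$\boldsymbol P_\theta\Big(|\widehat\theta_i-\theta_i|>\lambda_\delta\sqrt{(V^{-1})_{ii}}\Big)\le\delta\qquad\text{for all }\theta\in\mathbb R^p,\ T>p .$$

*As $\delta\to0$, with an implied constant depending on $p$,*

$$\lambda_\delta^2=2p\log(1/\delta)+O\big(\log\log(1/\delta)\big).$$

*Proof.* Since $\tau_i^2\le Q$, Theorems 2.2 and 2.3(i) give, for $x\ge x_0(p)$,

$$(2x)^{-C}e^{-x/(2p)}\le\sup_{\theta,T}\boldsymbol P_\theta(\tau_i^2>x)\le(2x)^{Cp}e^{-x/(2p)} .$$

Both assertions follow by taking logarithms. □
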